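# The Cost of Learning the Multi-class Bayes Error from Binary Bayes Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayes error rate (BER) measures the intrinsic difficulty of a classification problem. Most tools for bounding or estimating it are designed for two classes, and the usual extension to $m$ classes, a sum over pairs, becomes loose as $m$ grows. We ask whether any other use of two-class information can do better. A reduction may adaptively build arbitrary binary problems, each from several labeled examples, and is told their BERs to a chosen precision. We determine the least cost of recovering the $m$-class BER to accuracy $\varepsilon$ in this way, for every $m$ and every small $\varepsilon$, up to a constant factor in the exponent. The cost is polynomial in $1/\varepsilon$ if and only if $m=O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$. It levels off at $\exp(\Theta(\varepsilon^{-1/2}))$ once $m\ge1/\varepsilon$. Two binary problems, formed by randomly relabeling single examples, attain the optimal exponent. As a consequence, knowing the BERs of all binary relabelings to within $\delta$ determines the multi-class BER to within $O(1/\log^2(1/\delta))$, and this order is sharp.

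**Index Terms:** meta-learning, multi-class classification, Bayes error rate, pairwise bounds, Henze-Penrose divergence, black-box reductions.

## I. Introduction

Before choosing a classifier or collecting more data, it is useful to know the smallest error that any classifier could achieve. Learning this number is a basic task of meta-learning. This paper concerns how far methods for two classes can be used to learn it when there are many classes.

Let $(X,Y)\sim P$, with label $Y\in[m]=\{1,\dots,m\}$. The posterior vector $\eta(x)$, with entries $\eta_y(x)=P(Y=y\mid X=x)$, lies in the probability simplex $\Delta_m$. The Bayes error rate is
$$\mathcal E(P)=1-\mathbb E\max_y\eta_y(X).$$

For two classes, $\mathcal E(P)$ can be bounded through the Henze-Penrose (HP) divergence, which is estimable from a minimal spanning tree [2]. Summing over pairs of classes gives multi-class bounds [3], [4]. Yasaei Sekeh, Oselio and Hero [1] observed that these sums quickly become uninformative as $m$ grows. They proposed a generalized HP (GHP) bound that treats all classes at once, although it too leaves a gap to the BER.

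The pairwise sum is only one way to use binary problems. One could also group or reweight the classes, subtract binary errors from each other, combine several examples into one, or choose each problem after seeing earlier answers. If some such scheme were efficient, every accurate method for the binary BER would yield one for the multi-class BER. We determine when such a scheme exists and what it costs.

### A. Related Work

The bounds in [1]–[4] analyze particular formulas. Noshad, Xu and Hero [5] estimate the multi-class BER directly under smoothness assumptions, using functions of many density ratios at once. Reductions for *training* multi-class classifiers [6] receive binary decision rules. The reductions studied here receive error rates, which is what a divergence or BER estimator provides.

In complexity theory, approximating the binary BER of a samplable distribution is the statistical difference problem of Sahai and Vadhan [7]. Berman et al. [8] compared it with the triangular and Jensen-Shannon divergences. Hu and Liu [9] recently reduced it to signed combinations of Jensen-Shannon divergences, down to inverse-logarithmic accuracy. Those works pass from binary divergences to the binary BER. We take the binary BER as given and study the next step.

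Two results in approximation theory are close to ours. Linial and Nisan [10] showed that approximating the measure of a union of $m$ sets requires intersections of about $\sqrt m$ sets. A single binary problem can involve all classes, so that obstruction does not apply directly. Safran, Reichman and Valiant [11] proved width lower bounds for shallow networks approximating the maximum, which are polynomial in the dimension and the inverse accuracy.

Our proofs borrow the following ideas.

- The upper bound uses the small-error polynomial for OR [12], [13] and the passage from Fourier integrals to hinge functions [14], [15].
- The hard distributions use a composition argument modeled on the pattern matrix method [16], with logarithmically spread gaps as in lower bounds for the greater-than function [17].
- Adaptivity is handled with a noisy oracle, as in [18], and by revealing frequently queried points, as in [19].

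### B. Contribution

We prove matching upper and lower bounds on the logarithm of the cost of reducing the multi-class BER to binary BERs, uniformly in $m$ and $\varepsilon$. The upper bound is an explicit two-call reduction whose cost stays bounded as $m\to\infty$. The lower bound covers all adaptive, computationally unbounded black-box reductions. To our knowledge it is the first superpolynomial separation between the two problems. Its main new step shows that, near the uniform posterior, tasks built from many examples are controlled by the same Fourier quantity as relabelings of one example.

### C. Organization of the paper

Section II defines binary tasks and reductions. Section III states the main theorem and the three results behind it. Section IV gives consequences, and Section V concludes. The proofs are in the Appendix. Logarithms are natural unless marked otherwise, and $c,C,\varepsilon_0$ denote positive absolute constants.

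## II. Binary Tasks and Reductions

### A. Relabeled Problems

For $a\in[-1,1]^m$, let $P_a$ be the problem that keeps $X$ and replaces $Y$ by a random sign with mean $a_Y$. Then
$$\mathcal E(P_a)=\tfrac12-\tfrac12\,\mathbb E\,|a\cdot\eta(X)|.\tag{1}$$
Sign vectors $a$ give all groupings of the classes, including one-versus-rest. Given the priors, differences of two unit vectors give the pairwise risks of [3], [4].

### B. General Binary Tasks

We give the reduction strong access to the data, which makes the lower bound stronger. A *sampler* is a map $f:[N]\to\mathcal X\times[m]$ with $\mathcal X$ finite. It represents the law $P_f$ of $f(r)$ for uniform $r$.

A *$q$-query binary task* $G$ draws a uniform seed from a finite set, adaptively evaluates $f$ at no more than $q$ points, and outputs a feature and a sign. Its output law is denoted $G^f$. For example, $G$ may draw two examples and ask whether their labels agree. An *oracle of precision $\delta$* is any function assigning to each task $G$ a number within $\delta$ of $\mathcal E(G^f)$.

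A *reduction* with parameters $T,q\ge1$ and $0<\delta\le1$ is a randomized adaptive algorithm that knows $N,\mathcal X,m$ and makes at most $T$ calls. Each call evaluates $f$ once or submits a $q$-query task to the oracle. The reduction has *accuracy $\varepsilon$* if, for every sampler and every oracle of precision $\delta$, its output is within $\varepsilon$ of $\mathcal E(P_f)$ with probability at least $2/3$. Define
$$\operatorname{Cost}(m,\varepsilon)=\inf\ Tq/\delta,$$
where the infimum is over reductions of accuracy $\varepsilon$. Polynomial cost thus means polynomially many tasks, each using polynomially many examples and solved to inverse-polynomial precision.

### C. A Relation Between the GHP Bound and Binary Tasks

The GHP upper bound of [1] equals $1-\mathbb E\|\eta(X)\|_2^2$. Although it involves all classes, it is a binary quantity in our sense.

**Proposition 1.** *Let $\sigma$ be uniform on $\{\pm1\}^m$, let $\tau$ be independent and uniform on $[-1,1]$, and put $a=(\sigma-\tau\mathbf 1)/2$. Then*
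$$1-\mathbb E\|\eta(X)\|_2^2=8\,\mathbb E_a\,\mathcal E(P_a)-2 .$$

This follows from (1), from $\mathbb E_\tau|u-\tau|=(1+u^2)/2$ for $|u|\le1$, and from $\mathbb E_\sigma(\sigma\cdot\eta)^2=\|\eta\|_2^2$. Appending $a$ to the feature turns the average into a single binary BER, and $\tau$ can be discretized with arbitrarily small error. Our lower bounds therefore also cover reductions that call HP or GHP bounds.

## III. Bounds on the Cost of a Reduction

### A. The Main Result

For $m\ge2$ set
$$k=\min\{m,1/\varepsilon\},\qquad L=\log\frac{9}{k\varepsilon},\qquad \Gamma=\min\{k,\sqrt{kL}\},$$
$$\Phi=\Phi(m,\varepsilon)=\log\frac1\varepsilon+\Gamma\log L .$$
Note that $L>2$.

**Theorem 1.** *For all $m\ge2$ and $0<\varepsilon\le\varepsilon_0$,*
$$c\,\Phi(m,\varepsilon)\le\log\operatorname{Cost}(m,\varepsilon)\le C\,\Phi(m,\varepsilon).$$

There are three regimes.

| Number of classes | Order of $\log\operatorname{Cost}(m,\varepsilon)$ |
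|---|---|
| $m\le\log(1/\varepsilon)$ | $\log(1/\varepsilon)+m\log\log(1/\varepsilon)$ |
| $\log(1/\varepsilon)\le m\le1/\varepsilon$ | $\sqrt{mL}\,\log L$, with $L=\log\frac{9}{m\varepsilon}$ |
| $m\ge1/\varepsilon$ | $\varepsilon^{-1/2}$ |

### B. Upper Bound

Write $\|\nu\|$ for the total variation norm of a signed measure.

**Theorem 2.** *For $m\ge2$ and $\varepsilon\le\varepsilon_0$ there is a finitely supported signed measure $\nu$ on $[-1,1]^m$, with rational atoms and weights, such that $\|\nu\|\le e^{C\Phi}$ and*
$$\Big|\max_y\eta_y-\int|a\cdot\eta|\,d\nu(a)\Big|\le\frac\varepsilon2\qquad\text{for all }\eta\in\Delta_m .$$

Write the Jordan decomposition as $\nu=W_+\nu_+-W_-\nu_-$, with probability measures $\nu_\pm$. Let $G_\pm$ draw $a\sim\nu_\pm$ and one example $(X,Y)$, and output the feature $(X,a)$ with a sign of mean $a_Y$. By (1),
$$1-W_+\big(1-2\mathcal E(G_+^f)\big)+W_-\big(1-2\mathcal E(G_-^f)\big)\tag{2}$$
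is within $\varepsilon/2$ of $\mathcal E(P_f)$. Taking $T=2$, $q=1$ and $\delta=\varepsilon/(4\|\nu\|)$ proves the upper bound in Theorem 1.

### C. Lower Bound

Let $U_m=\{\eta\in\Delta_m:|m\eta_y-1|\le1/4\text{ for all }y\}$. Call probability measures $\mu_0,\mu_1$ on $U_m$ an *$(m,\varepsilon,\kappa)$-pair* if both have mean $\mathbf 1/m$ and
$$\Big|\int\max_y\eta_y\,d(\mu_0-\mu_1)\Big|\ge4\varepsilon,\qquad \sup_{\omega\in\mathbb R^m}\Big|\int e^{\mathrm i\omega\cdot\eta}\,d(\mu_0-\mu_1)\Big|\le\kappa .$$

**Theorem 3.** *For $m\ge2$ and $\varepsilon\le\varepsilon_0$ there is an $(m_0,\varepsilon,\kappa)$-pair with $m_0\le m$ and $m_0\sqrt\kappa\le e^{-c\Phi(m,\varepsilon)}$.*

The Fourier condition concerns only one-dimensional projections of the posterior. The next theorem shows that it nevertheless limits every reduction.

**Theorem 4.** *If an $(m,\varepsilon,\kappa)$-pair exists, then $\operatorname{Cost}(m,\varepsilon)\ge 2/(3m\sqrt\kappa)$.*

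Since the cost is nondecreasing in $m$, Theorems 3 and 4 give the lower bound in Theorem 1. Theorems 2, 3 and 4 are proved in Appendices A, B and C.

## IV. Consequences for Learning the Bayes Error

The first consequence locates the number of classes at which binary methods stop being efficient.

**Corollary 1.** *Let $\varepsilon\to0$ and $m=m(\varepsilon)$. Then $\operatorname{Cost}(m,\varepsilon)\le\varepsilon^{-O(1)}$ if and only if*
$$m=O\big(\log(1/\varepsilon)/\log\log(1/\varepsilon)\big).$$

The second does not refer to any model of computation.

**Corollary 2.** *For small $\delta>0$, consider all $m$ and all $m$-class problems $P,P'$ with $|\mathcal E(P_a)-\mathcal E(P'_a)|\le\delta$ for every $a\in[-1,1]^m$. Then*
$$\sup|\mathcal E(P)-\mathcal E(P')|=\Theta\big(1/\log^2(1/\delta)\big).$$
*This order is attained with uniform class priors.*

The third shows that subproblems with a moderate number of classes do not help.

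**Corollary 3.** *Let $\varepsilon$ be sufficiently small and $m\ge1/\varepsilon$. Even if tasks may have up to $c/(\sqrt\varepsilon\log(1/\varepsilon))$ labels, every reduction of accuracy $\varepsilon$ has cost at least $e^{c/\sqrt\varepsilon}$.*

The corollaries are proved in Appendix D.

## V. Conclusion

We determined the cost of computing the multi-class BER from binary BERs, up to a constant factor in the exponent. Two randomly relabeled problems achieve it. Adaptivity and tasks built from many examples cannot improve its order. Beyond about $\log(1/\varepsilon)/\log\log(1/\varepsilon)$ classes, the failure of pairwise sums observed in [1] therefore extends to every black-box scheme of polynomial cost.

The results are worst-case and asymptotic, and the constants are far from optimized. They do not restrict estimators that exploit smoothness or inspect trained decision rules. Identifying natural classes of distributions that admit polynomial-cost reductions remains open.

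## Appendix: Proofs of Main Theorems

We write $\operatorname{sinc}x=(\sin x)/x$, and $T_d$ for the Chebyshev polynomial of degree $d$.

### A. Theorem 2

We use the following known polynomial [12], [13], and include its construction.

**Lemma 1.** *For integers $1\le r\le n$ there is a polynomial $p$ of degree at most $5\sqrt{nr}$ with $p(0)=1$ and $p(1)=\dots=p(r)=0$, such that $|p|\le1$ on $[0,n]$ and $|p|\le2^{1-r}$ on $[r,n]$.*

*Proof.* Put $d_i=\lceil\frac\pi4\sqrt{n/i}\rceil$, $g=\lceil\sqrt{nr}\rceil$ and
$$p(z)=\frac{T_g(1+(r-z)/n)}{T_g(1+r/n)}\prod_{i=1}^rT_{d_i}\Big(1-\frac zi\Big(1-\cos\frac{\pi}{2d_i}\Big)\Big).$$
The $i$th factor of the product vanishes at $i$. It is bounded by one on $[0,n]$ because $1-\cos(\pi/2d_i)\le2i/n$. The leading ratio is bounded by one on $[0,n]$, and by $2(1+\sqrt{r/n})^{-g}\le2^{1-r}$ on $[r,n]$. The degree is at most $g+r+\frac\pi2\sqrt{nr}\le5\sqrt{nr}$. ∎

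Replacing $\varepsilon$ by $\varepsilon/16$ changes $\Phi$ by a bounded factor, so it suffices to obtain error $8\varepsilon$.

**Step 1: thresholds.** Fix an integer $1\le j\le1/\varepsilon$ and put $t=j\varepsilon$. Let $1-s$ be the convolution of the indicator of $[-t-\varepsilon,t+\varepsilon]$ with the triangular density on $[-\varepsilon,\varepsilon]$. Then $0\le s\le1$, with $s=0$ on $[0,t]$ and $s=1$ on $[t+2\varepsilon,\infty)$. Hence the functions $Z_j(\eta)=\prod_y(1-s(\eta_y))$ satisfy
$$\Big|\max_y\eta_y-\varepsilon\sum_j\big(1-Z_j(\eta)\big)\Big|\le3\varepsilon.\tag{3}$$

Fourier inversion gives
$$s(x)=\int b(\omega)(1-\cos\omega x)\,d\omega,\qquad b(\omega)=\frac{\sin((t+\varepsilon)\omega)}{\pi\omega}\operatorname{sinc}^2\frac{\varepsilon\omega}2 .$$
Splitting the first integral below at $|\omega|=1/(t+\varepsilon)$ and $|\omega|=2/\varepsilon$, we find
$$\int|b|\le A:=2(1+\log j),\qquad\int|\omega b|\le\frac2\varepsilon,\qquad\int_{|\omega|>R}|\omega b|\le\frac3{\varepsilon^2R}.\tag{4}$$
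Let $b_\pm$ be the positive and negative parts of $b$, and set $\psi_\pm(x)=\int b_\pm(\omega)(1-\cos\omega x)\,d\omega\ge0$. Then $s=\psi_+-\psi_-$. Since $1-\cos u\le\min\{2,|u|\}$,
$$\sum_y(\psi_++\psi_-)(\eta_y)\le\min\{2mA,\,2/\varepsilon\}\le2kA.\tag{5}$$

**Step 2: approximate inclusion-exclusion.** At most $n=\min\{m,\lfloor1/t\rfloor\}\le k$ of the numbers $s(\eta_y)$ are nonzero. Let $B$ be a sum of independent Bernoulli variables with these means, so that $B\le n$ and $Z_j=\mathbb P(B=0)$.

Apply Lemma 1 with $r=\min\{n,\lceil2A\rceil\}$, and put $d=\lfloor5\sqrt{nr}\rfloor$. Then $|Z_j-\mathbb E\,p(B)|\le j^{-2}$. Newton's interpolation formula gives
$$\mathbb E\,p(B)=\sum_{l\le\min\{d,n\}}p_l\,l!\,e_l .\tag{6}$$
Here $e_l$ is the $l$th elementary symmetric polynomial in the $s(\eta_y)$, and $p_l$ is the divided difference of $p$ at $0,\dots,l$.

Since $|p|\le1$ on $[0,n]$, Bernstein's growth inequality gives $|p(z)|\le(2|2z/n-1|+1)^d\le11^d$ on $|z|=2n$. Therefore
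$$|p_l|=\Big|\frac1{2\pi}\oint_{|z|=2n}\frac{p(z)\,dz}{z(z-1)\cdots(z-l)}\Big|\le11^dn^{-l}.\tag{7}$$

**Step 3: characteristic functions.** Define
$$W=(10^5kA/n)^d,\qquad K=\lceil\log_2(W/\varepsilon)\rceil\ge d,\qquad\theta=\min\Big\{\frac1A,\frac K{4000kA}\Big\},$$
$$H(u,v)=\prod_y\big(1-\theta u\,\psi_+(\eta_y)-\theta v\,\psi_-(\eta_y)\big).$$
For $u,v\in[0,1]$, let $\omega_1,\dots,\omega_m$ be independent, each having the even density $\theta(ub_++vb_-)$ with the remaining mass at zero. This is a probability law because $\theta A\le1$, and
$$H(u,v)=\mathbb E\cos(\omega\cdot\eta).$$

The coefficient of $z^l$ in $H(-z,z)$ is $\theta^le_l$. We recover it from values of $H$ on $[0,1]^2$. By (5), the coefficients of $H$ of total degree $g$ have absolute sum at most $(K/2000)^g/g!$. So on $[0,1]^2$, $H$ is within $(e/2000)^K$ of its Taylor polynomial of total degree $K$.

Let $\Lambda_0,\dots,\Lambda_K$ be the Lagrange basis for the nodes $0,1/K,\dots,1$. Then
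$$\sum_\alpha\max_{|z|\le1}|\Lambda_\alpha(z)|\le\sum_\alpha\frac{(2K)^K}{\alpha!\,(K-\alpha)!}\le(4e)^K.$$
Let $w_{l\alpha\beta}$ be the coefficient of $z^l$ in $\Lambda_\alpha(-z)\Lambda_\beta(z)$. Cauchy's estimate gives $\sum_{\alpha,\beta}|w_{l\alpha\beta}|\le(4e)^{2K}$. Interpolation reproduces the Taylor polynomial, so for $l\le K$,
$$\Big|\theta^le_l-\sum_{\alpha,\beta}w_{l\alpha\beta}\,H(\alpha/K,\beta/K)\Big|\le\Big(\frac{16e^3}{2000}\Big)^K\le2^{-K}.\tag{8}$$

For $l\le\min\{d,n\}$ we have $l/\theta\le4000kA$. Thus (7) gives $\sum_l|p_l|\,l!\,\theta^{-l}\le W$. Substituting (8) into (6) approximates $Z_j$ within $j^{-2}+\varepsilon$ by a linear combination of values of $H$. The coefficients do not depend on $\eta$, and their absolute sum is at most $W(4e)^{2K}\le(W/\varepsilon)^C$.

**Step 4: size of the weights.** Put $\lambda=k/n\ge1$. Since $t\le1/n$, we have $j\le\lambda/(k\varepsilon)$, and hence $A\le3L(1+\log\lambda)$. It follows that
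$$d\le15\,\Gamma\sqrt{\frac{1+\log\lambda}{\lambda}},\qquad \log(10^5\lambda A)\le C(1+\log\lambda)\log L .$$
The function $(1+\log\lambda)^{3/2}\lambda^{-1/2}$ is bounded, so $\log W\le C\,\Gamma\log L$ for every $j$.

Summing over $j$ in (3) now approximates $\max_y\eta_y$ within $6\varepsilon$. The approximant is a combination of functions $\mathbb E\cos(\omega\cdot\eta)$ with total absolute weight at most $W'=e^{C\Phi}$.

**Step 5: from cosines to relabelings.** Let $R=3W'/\varepsilon^3$, and replace by zero every coordinate $\omega_y$ with $|\omega_y|>R$. By (4) and $\sum_y\eta_y=1$, this adds an error of at most $\varepsilon$. For $|x|\le1$,
$$\cos Rx=\cos R+R\sin R-\frac{R^2}2\int_{-1}^1\cos(R\tau)\,|x-\tau|\,d\tau,$$
since both sides are even, have the same second derivative, and agree at $x=1$.

Take $x=\omega\cdot\eta/R$. Then $|x-\tau|=2|a\cdot\eta|$ with $a=(\omega/R-\tau\mathbf 1)/2\in[-1,1]^m$, and constants are multiples of $|\mathbf 1\cdot\eta|$. We obtain a signed measure of norm at most $W'(1+R+2R^2)\le e^{C\Phi}$. By uniform continuity, it can be made finitely supported and rational at a further error $\varepsilon$ and a factor two in norm. The total error is $8\varepsilon$. ∎

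### B. Theorem 3

We first construct two laws that differ across a threshold but have close cosine transforms. For $\ell\ge2$, let $\zeta$ have density $1/(\ell w)$ on $e^{-\ell}/2\le w\le1/2$. Define laws on $[0,1]$ by
$$\pi_0=\tfrac12\operatorname{Unif}[0,\tfrac14]+\tfrac12\operatorname{Law}(\tfrac12-\zeta),\qquad\pi_1=\tfrac12\operatorname{Unif}[0,\tfrac14]+\tfrac12\operatorname{Law}(\tfrac12+\zeta),$$
and put $\phi_h(\omega)=\int\cos(\omega v)\,d\pi_h(v)$.

**Lemma 2.** *For all real $\omega$, $\ |\phi_0(\omega)|+\frac\ell{56}|\phi_1(\omega)-\phi_0(\omega)|\le1$.*

*Proof.* We have $\phi_1-\phi_0=-\sin(\omega/2)\,\mathbb E\sin\omega\zeta$. The sine integral takes values in $[0,2]$ on the positive axis, so $|\mathbb E\sin\omega\zeta|\le\min\{2,|\omega|/2\}/\ell$. Hence
$$|\phi_1-\phi_0|\le\tfrac4\ell\min\{1,\omega^2/16\}.$$
Also, $1-|\operatorname{sinc}x|\ge\min\{1,x^2\}/7$, which gives
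$$1-|\phi_0|\ge\tfrac12\big(1-|\operatorname{sinc}(\omega/4)|\big)\ge\tfrac1{14}\min\{1,\omega^2/16\}.$$
The two bounds imply the claim. ∎

**Lemma 3.** *Let $n,D$ be integers with $1\le D\le n/6$, and let $\ell\ge2$. There is a $(448n,\varepsilon,2\ell^{-D})$-pair whenever*
$$4\varepsilon\le\frac{D}{7168\,n^{3/2}}\,e^{-\ell-13D^2/n}.\tag{9}$$

*Proof.* Put $m_0=448n$. Let $F(\varphi)=\sum_{|s|<D}(1-|s|/D)e^{\mathrm is\varphi}\ge0$ be the Fejér kernel. For $h\in\{0,1\}$, generate $\eta\sim\mu_h$ as follows.

1. Draw $\varphi\in[-\pi,\pi]$ with density $(1+(-1)^h\cos2D\varphi)F(\varphi)/2\pi$, and set $x=(1-\cos\varphi)/2$.
2. Draw $V_1,\dots,V_{224n}$ independently from $(1-x/56)\pi_0+(x/56)\pi_1$, together with independent uniform signs $\sigma_i$.
3. Set $\eta_{2i-1}=(1+\sigma_iV_i/4)/m_0$ and $\eta_{2i}=(1-\sigma_iV_i/4)/m_0$.

Both measures lie on $U_{m_0}$ and have uniform mean. Let $\rho$ be the law of $\varphi$ for $h=0$ minus its law for $h=1$. Then $\|\rho\|\le2$, and for integers $s$,
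$$\int e^{\mathrm is\varphi}\,d\rho=\Big(1-\frac{\big||s|-2D\big|}D\Big)_+ .\tag{10}$$

*Fourier condition.* Given $x$, the characteristic function of $\eta$ is a fixed unimodular constant times
$$\prod_i\Big(\phi_0(\omega_i')+\frac x{56}(\phi_1-\phi_0)(\omega_i')\Big)=\sum_l\gamma_lx^l,\qquad\omega_i'=\frac{\omega_{2i-1}-\omega_{2i}}{4m_0}.$$
Lemma 2 gives $\sum_l|\gamma_l|\ell^l\le1$. By (10), the terms with $l<D$ integrate to zero against $\rho$. The others contribute at most $2\ell^{-D}$.

*Separation of the maxima.* Let $F_0\ge F_1$ be the distribution functions of $\pi_0,\pi_1$. Then
$$\mathbb E_1\max_iV_i-\mathbb E_0\max_iV_i=\int_0^1\!\!\int\Big(F_0(v)-\frac x{56}\big(F_0(v)-F_1(v)\big)\Big)^{224n}d\rho\,dv.\tag{11}$$
The base of the power has the form $\alpha+\beta\cos\varphi$ with $\alpha,\beta\ge0$. By (10), the inner integral is therefore nonnegative for every $v$.

On the interval $|v-1/2|<e^{-\ell}/2$ we have $F_0=1$ and $F_1=1/2$. There the integrand equals
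$$\Big(\frac{111}{112}+\frac1{112}\cos^2\frac\varphi2\Big)^{224n}=\mathbb E\,e^{\mathrm iS\varphi},$$
where $J\sim\operatorname{Bin}(224n,1/112)$ and, given $J$, $S+J\sim\operatorname{Bin}(2J,1/2)$. Chebyshev's inequality gives $\mathbb P(n\le J\le3n)\ge1/2$. For such $J$ and $0\le s\le3D\le J/2$,
$$\mathbb P(S=s\mid J)\ge\frac{(1-s/J)^s}{2\sqrt J}\ge\frac{4^{-s^2/J}}{2\sqrt J}\ge\frac{e^{-13D^2/n}}{4\sqrt n}.$$
The weights in (10) sum to $2D$, and $S$ is symmetric. So (11) is at least $De^{-\ell-13D^2/n}/(4\sqrt n)$. Finally $\max_y\eta_y=(1+\max_iV_i/4)/m_0$, so the expected maxima differ by at least the right side of (9). ∎

To prove the theorem, fix a large absolute constant $C_1$.

Suppose first that $\Gamma\log L\ge C_1\log(1/\varepsilon)$. For small $\varepsilon$ we have $\log L\le\log(1/\varepsilon)$, so $k\ge C_1$. We may thus assume that $n=\lfloor k/10^8\rfloor\ge144$. Take
$$\ell=2+L/2,\qquad D=\big\lceil\min\{n,\sqrt{nL}\}/12\big\rceil .$$
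Then $\sqrt n/12\le D\le\min\{n,\sqrt{nL}\}/6$, and $13D^2/n\le L/2$. The right side of (9) is at least
$$\frac{e^{-2-L}}{86016\,n}=\frac{k\varepsilon}{9e^2\cdot86016\,n}\ge4\varepsilon .$$
Moreover $m_0=448n\le k$ and $D\log\ell\ge c\,\Gamma\log L$. Hence $m_0\sqrt\kappa\le\sqrt2\,\varepsilon^{-1}\ell^{-D/2}\le e^{-c\Phi}$, provided $C_1$ is large enough.

Otherwise $\Phi\le(1+C_1)\log(1/\varepsilon)$, and two classes suffice. Let $\mu_0$ be the point mass at $(\frac12,\frac12)$. Obtain $\mu_1$ by moving mass $16\varepsilon$ to each of $(\frac58,\frac38)$ and $(\frac38,\frac58)$. This is a $(2,\varepsilon,64\varepsilon)$-pair, and $2\sqrt{64\varepsilon}\le\varepsilon^{1/4}\le e^{-c\Phi}$. ∎

### C. Theorem 4

For a function $g$ on $U_m$, let $\|g\|_*$ be the infimum of $\|\rho\|$ over complex measures $\rho$ on $\mathbb R^m$ with $g(\eta)=\int e^{\mathrm i\omega\cdot\eta}d\rho(\omega)$ on $U_m$. This norm is countably subadditive and submultiplicative. For an $(m,\varepsilon,\kappa)$-pair,
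$$\Big|\int g\,d(\mu_0-\mu_1)\Big|\le\kappa\|g\|_*.\tag{12}$$
The constant one in the next lemma matters, because we will multiply arbitrarily many such functions.

**Lemma 4.** *For all real $\beta_1,\dots,\beta_m$, the function $g(\eta)=\sum_y\eta_ye^{\mathrm i\beta_y}$ satisfies $\|g\|_*\le1$.*

*Proof.* On $[-1,1]$,
$$x=\frac8{\pi^2}\sum_{j\ge0}\frac{(-1)^j}{(2j+1)^2}\sin\frac{(2j+1)\pi x}2,$$
and the coefficients have absolute sum one. So every real affine function $\lambda$ satisfies $\|\lambda\|_*\le\sup_{U_m}|\lambda|$. Also $\|e^{\mathrm i\lambda}\|_*\le1$.

After adding a constant to all $\beta_y$, we may assume $g(\mathbf 1/m)=1-s$ with $s\in[0,1]$. Then $g=1-s+\lambda_1+\mathrm i\lambda_2$, where
$$\lambda_1=\sum_y\big(\eta_y-\tfrac1m\big)(\cos\beta_y-1),\qquad\lambda_2=\sum_y\big(\eta_y-\tfrac1m\big)\sin\beta_y .$$
On $U_m$ we have $|\lambda_1|\le s/4$. Cauchy-Schwarz and $\sin^2\beta\le2(1-\cos\beta)$ give $|\lambda_2|\le\sqrt{2s}/4$. Now write
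$$g=(1-s)e^{\mathrm i\lambda_2}+\lambda_1+\mathrm is\lambda_2-(1-s)\big(e^{\mathrm i\lambda_2}-1-\mathrm i\lambda_2\big).$$
By its power series, the last bracket has norm at most $\|\lambda_2\|_*^2\le s/8$. Therefore $\|g\|_*\le1-s+s/4+\sqrt2\,s/4+s/8\le1$. ∎

**Lemma 5.** *Let $A\in\mathbb R$, let $B_r:[m]\to\mathbb R$ be finitely many functions, and put $b=\sum_r\max_y|B_r(y)|$. Under $\mathbb E_h$, draw $\eta\sim\mu_h$ and then independent labels $Y_r\sim\eta$. Then $Z=A+\sum_rB_r(Y_r)$ satisfies*
$$\big|\,\mathbb E_0|Z|-\mathbb E_1|Z|\,\big|\le2b\sqrt\kappa .$$

*Proof.* Given $\eta$, the characteristic function of $Z$ is $e^{\mathrm itA}\prod_r\sum_y\eta_ye^{\mathrm itB_r(y)}$. By Lemma 4 and (12), $|\mathbb E_0e^{\mathrm itZ}-\mathbb E_1e^{\mathrm itZ}|\le\kappa$. This difference is also at most $t^2b^2$, because $|Z-A|\le b$ and the two means of $Z$ agree. Apply the identity
$$|z|=\frac2\pi\int_0^\infty\frac{1-\cos tz}{t^2}\,dt\tag{13}$$
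together with $\int_0^\infty\min\{\kappa,t^2b^2\}\,t^{-2}dt=2b\sqrt\kappa$. ∎

Fix a reduction with parameters $T,q,\delta$ and accuracy $\varepsilon$. We may assume it never repeats a task. Let $R,M,N$ be large integers, and put $S=TRq$.

**Step 1: random samplers.** Under hypothesis $h\in\{0,1\}$, draw $\eta^1,\dots,\eta^M$ independently from $\mu_h$. Given these, draw the entries $f(r)=(x_r,y_r)$, $r\in[N]$, independently, with $x_r$ uniform on $[M]$ and $y_r\sim\eta^{x_r}$. Put $\bar e_h=1-\int\max_y\eta_y\,d\mu_h$.

The law $P_f$ is an empirical measure on $Mm$ points, and $\mathcal E$ is 1-Lipschitz in total variation distance. Hence
$$\mathbb E_h|\mathcal E(P_f)-\bar e_h|\le\tfrac12\big(\sqrt{Mm/N}+M^{-1/2}\big).$$
Since $|\bar e_0-\bar e_1|\ge4\varepsilon$, rounding the output to the nearer $\bar e_h$ tests the hypothesis. By Markov's inequality, the two output laws have total variation distance at least $1/3-\gamma$, where $\gamma=(\sqrt{Mm/N}+M^{-1/2})/\varepsilon$.

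**Step 2: a simulated oracle.** Maintain a *view* $V$, the list of entries of $f$ revealed so far. Direct evaluations are added to it. When a task $G$ is submitted, first run $G$ independently $R$ times and add every entry that these runs read. The view never has more than $S$ entries.

Let $\xi_G$ be independent and uniform on $[-\delta,\delta]$. We compare two experiments.

- The *real* experiment answers $\mathcal E(G^f)+\xi_G$. This is an oracle of precision $\delta$, so Step 1 applies.
- The *simulated* experiment answers $\mathbb E_0[\mathcal E(G^f)\mid V]+\xi_G$, whichever hypothesis holds.

The simulated experiment accesses $f$ only through the view. Given its history, $f$ therefore has its prior law conditioned on $V$. Each new entry has a uniform feature, and if that feature has not appeared before, the label is uniform under both hypotheses. So the two simulated experiments are within total variation distance $S^2/M$.

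Couple the real and simulated experiments until their answers first differ. Under hypothesis $h$, their distance is at most the sum over calls of
$$\frac1{2\delta}\,\mathbb E_h\big|\mathcal E(G^f)-\mathbb E_0[\mathcal E(G^f)\mid V]\big|,\tag{14}$$
with the expectation taken in the simulated experiment. We bound (14) by a conditional variance and a difference of conditional means.

**Step 3: conditional variance.** Let $w_r=w_r(f)$ be the probability that a run of $G$ reads entry $r$, so that $\sum_rw_r\le q$. Put $v_x=\sum_{r\notin V,\,x_r=x}w_r$.

Given $V$, the vectors $\eta^x$ remain independent. Generate each unrevealed entry from a uniform feature $x_r$ and an independent uniform variable that selects its label from $\eta^{x_r}$. Resampling these two variables changes $G^f$ by at most $w_r$ in total variation. Resampling $\eta^x$ changes it by at most $v_x$. Since $\sum_{r\notin V}w_r^2\le\sum_xv_x^2$, the Efron-Stein inequality gives
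$$\operatorname{Var}_h\big(\mathcal E(G^f)\mid V\big)\le\mathbb E_h\Big[\sum_xv_x^2\,\Big|\,V\Big].$$

Expand the squares. The off-diagonal terms count, in expectation, pairs of distinct unrevealed entries that are read by two independent runs and share a feature. Two runs expose at most $2q$ independent uniform features, so these terms have mean at most $4q^2/M$.

For the diagonal terms, entry $r$ escapes the $R$ preliminary runs with probability $(1-w_r)^R$, and $\sum_rw_r^2(1-w_r)^R\le q/R$. Thus
$$\mathbb E_h\operatorname{Var}_h\big(\mathcal E(G^f)\mid V\big)\le\frac qR+\frac{4q^2}M.\tag{15}$$

**Step 4: conditional means.** Fix $G$ and $V$, and call a feature *old* if it appears in $V$. Modify $G$ to stop without output as soon as an entry outside $V$, read for the first time in the run, has a feature that is old or already seen in that run. Averaged over $f$, this happens with probability at most $q(S+q)/M$ under either hypothesis.

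Let $d_z(f)$ be the probability that the modified task outputs $(z,+1)$, minus the probability that it outputs $(z,-1)$. Then $\mathcal E(G^f)$ differs from $\frac12-\frac12\sum_z|d_z(f)|$ by at most half the stopping probability. The numbers $d_z$ do not depend on unrevealed labels at old features.

For every other feature $x$, the conditional law of $\eta^x$ is still $\mu_h$. We switch these laws from $\mu_0$ to $\mu_1$ one feature at a time. When switching $x$, condition on all features $x_r$ and on all labels outside the block $\{r:x_r=x\}$. The modified task uses at most one label from this block, so
$$d_z=A_z+\sum_{r:\,x_r=x}B_{z,r}(y_r).$$
Here $A_z$ collects the runs that avoid the block, and $B_{z,r}$ collects those that first enter it at $r$.

Let $\pi_r$ be the probability of first entering the block at $r$. It does not depend on the labels in the block, and $\sum_z|B_{z,r}(y)|\le\pi_r$ for each $y$. Hence $\sum_z\max_y|B_{z,r}(y)|\le m\pi_r$. Applying Lemma 5 for each $z$, the switch changes the conditional mean of $\sum_z|d_z|$ by at most $2m\sqrt\kappa\sum_r\pi_r$.

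In every intermediate distribution, a new entry has feature $x$ with probability $1/M$, so $\mathbb E\sum_r\pi_r\le q/M$. Summing over at most $M$ switches gives
$$\big|\mathbb E_1[\mathcal E(G^f)\mid V]-\mathbb E_0[\mathcal E(G^f)\mid V]\big|\le qm\sqrt\kappa+\frac{q(S+q)}M.\tag{16}$$

**Step 5: conclusion.** In (14), use (15) for both hypotheses and (16) for $h=1$. Together with Steps 1 and 2, this yields
$$\frac13-\gamma\le\frac{S^2}M+\frac T\delta\sqrt{\frac qR+\frac{4q^2}M}+\frac T{2\delta}\Big(qm\sqrt\kappa+\frac{q(S+q)}M\Big).$$
Let $N\to\infty$, then $M\to\infty$, then $R\to\infty$. We obtain $Tq/\delta\ge2/(3m\sqrt\kappa)$. ∎

*Remark.* If $Tq/\delta\le1/(3m\sqrt\kappa)$, the last display already fails for suitable $R,M,N$ polynomial in $Tq/\delta$, $m$ and $1/\varepsilon$. The hard samplers in Theorem 1 therefore need only $O(\Phi)$ random bits as input.

### D. Corollaries 1–3

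*Corollary 1.* Put $u=\log(1/\varepsilon)$. For $m\le u$, $\Phi$ has order $u+m\log u$. This is $O(u)$ exactly when $m=O(u/\log u)$. For $m>u$, monotonicity in $m$ gives $\log\operatorname{Cost}\ge cu\log u$. ∎

*Corollary 2.* For every $m$ we have $\Phi\le C\varepsilon^{-1/2}$. Theorem 2 and (1) then give
$$|\mathcal E(P)-\mathcal E(P')|\le\varepsilon+2\delta e^{C/\sqrt\varepsilon}.$$
Choosing $\varepsilon=(2C/\log(1/\delta))^2$ proves the upper bound.

For the lower bound, take the pair from Theorem 3 with $m\ge1/\varepsilon$. Define two problems by drawing $X\sim\mu_h$ and then $Y$ from the probability vector $X$. Their priors are uniform, and their BERs differ by at least $4\varepsilon$. For $a\in[-1,1]^{m_0}$,
$$\Big|\int\cos(t\,a\cdot\eta)\,d(\mu_0-\mu_1)\Big|\le\min\{\kappa,t^2\}.$$
By (13) and (1), the relabeled BERs differ by at most $\sqrt\kappa\le e^{-c/\sqrt\varepsilon}$. Take $\varepsilon=(c/\log(1/\delta))^2$. ∎

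*Corollary 3.* Suppose a reduction using tasks with $j\le c/(\sqrt\varepsilon\log(1/\varepsilon))$ labels has cost below $e^{c/\sqrt\varepsilon}$. It remains valid if $\delta$ is decreased to $e^{-c/\sqrt\varepsilon}$, and then
$$\Phi(j,\delta)\le\log(1/\delta)+j\log\log(9/\delta)\le2c/\sqrt\varepsilon .$$
Answer each call by applying (2), with $j$ classes and accuracy $\delta$, to the output of the submitted task. This uses two binary tasks with the same $q$ and precision $e^{-C\Phi(j,\delta)}$. The resulting binary reduction has cost at most $2e^{(1+2C)c/\sqrt\varepsilon}$, which contradicts Theorem 1 when $c$ is small. ∎
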